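# Minimax oracle inequalities for M-estimation with a misspecified simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

An input/output model is calibrated from $n$ experimental data and $m$ simulations, and its output density is assessed through the log-contrast, the $L_2$-contrast or any other smooth Bregman contrast. We prove an oracle inequality with leading constant one whose residual is polynomially smaller than that of Rachdi, Fort and Klein. It holds for every Hölder smoothness of the model, and the density of the data only has to be square integrable. A lower bound shows that the residual is minimax in $n$, in $m$ and in the distance between the model and the phenomenon. This distance need not be known.

## Introduction

A phenomenon $Y$ can often be observed only a few times, while a computer code $h(\mathbf X,\theta)$ meant to imitate it can be run repeatedly. The output density of the code has no closed form, and usually no value of $\theta$ reproduces the law of $Y$ exactly. Rachdi, Fort and Klein [16] calibrate such a code by plugging a simulated feature into an empirical contrast, and their Theorem 2.1 bounds the resulting excess risk. When the feature is a density, that bound contains the whole error of a kernel estimator. For outputs on the line with smoothness $s$, it is at best of order $n^{-1/2}+m^{-s/(2s+1)}$.

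We determine the smallest possible residual. Let $d$ be the dimension of the output, $N=n\wedge m$, and $\Delta$ the $L_2$ distance from the density of $Y$ to the model. Complexity factors aside, the answer is
$$
\frac1N+\frac{\Delta}{\sqrt N}+(Nm)^{-\frac{2s}{4s+d}}+\Delta^{\frac d{2s+d}}(nm)^{-\frac s{2s+d}} .
$$

Simulated likelihood and minimum distance estimators have been studied asymptotically in regular, identifiable models [5, 6, 15]. Finite-sample bounds are known for kernel discrepancies [3], but they do not control the risks considered here.

The closest work is on likelihood-free testing between two simulators. Gerber and Polyanskiy [9] found the optimal trade-off between $n$ and $m$, and Gerber, Han and Polyanskiy [7] found its dependence on the confidence level. At $\Delta=0$ our exponents are theirs. The robust test of [9] tolerates a misspecification that is a fraction of the separation, which in an oracle inequality leaves a residual of order $\Delta^2$. The kernel test of [8] allows larger misspecification in a kernel norm, but the lower bounds there do not capture its effect. For a known reference law, the cost of tolerance in testing is studied in [11]. To our knowledge, the optimal dependence on $\Delta$ above is new, as is its attainment for the log-contrast at every smoothness and without knowing $\Delta$.

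Our main tool comes from functional estimation. We expand the contrast around a pilot density and estimate each term without bias [1, 2, 12], discarding products of high frequencies as in [18, 19]. We also borrow truncated sums from Catoni [4], adaptation from Lepski [13], random-sign priors from Ingster [10], and the usual localization of excess risks [14]. The ingredient specific to this problem is a pair of frequency cut-offs. They are arranged so that the bias of the terms involving the experimental data is multiplied by $\Delta$.

Section 1 sets the framework, and Section 2 gives the procedure and the oracle inequality. Section 3 shows that the residual is optimal. Section 4 treats model selection, and the proofs are in Section 5.

## 1 General setting

### 1.1 The model

Let $\mathcal Y=[0,1]^d$. The *experimental data* $Y_1,\dots,Y_n$ are i.i.d. with unknown law $Q$ and density $f$ on $\mathcal Y$. The inputs $\mathbf X_1,\dots,\mathbf X_m$ are i.i.d. with unknown law $P^{\mathbf x}$ on a space $\mathcal X$, and are independent of the data. A known map $h:\mathcal X\times\Theta\to\mathcal Y$ produces the *simulated data* $h(\mathbf X_j,\theta)$, whose density is denoted by $p_\theta$.

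We fix $s>0$ and $0\le\eta<1<L$, and write $\sigma=s/d$ and $N=n\wedge m$.

### 1.2 Model performance

**Assumption 1.1.** The contrast is
$$
\Psi(\rho,y)=\int G(\rho(z))\,dz-g(\rho(y)),\qquad g=\phi',\quad G(u)=u\phi'(u)-\phi(u),
$$
where $\phi$ is $C^\infty$ on $[\eta,L]$ and $\phi''>0$.

**Example 1.1.** The choice $\phi(u)=u\log u$, with $\eta>0$, gives the log-contrast. The choice $\phi(u)=u^2$ gives the $L_2$-contrast. These are the two density contrasts of [16], where the first also requires $\eta>0$.

The risk of a function $\rho:\mathcal Y\to[\eta,L]$ is $R(\rho)=\mathbb E\,\Psi(\rho,Y)$, and we put $\mathcal R(\theta)=R(p_\theta)$. In Example 1.1, $\mathcal R(\theta)$ equals $KL(f,p_\theta)$ or $\|f-p_\theta\|_2^2$ up to an additive constant. With $D(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v)$, direct computation gives
$$
R(\rho')-R(\rho)=\int D(\rho,\rho')+\int\big(g(\rho')-g(\rho)\big)(\rho-f). \tag{1}
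$$

**Assumption 1.2.** We have $\|f\|_2\le L$. For all $\theta$, $p_\theta\ge\eta$ and $\|p_\theta\|_{C^s}\le L$, where $\|\cdot\|_{C^s}\ge\|\cdot\|_\infty$ is the usual Hölder norm.

**Assumption 1.3.** A finite set $\Theta_0\subset\Theta$ is known such that every $p_\theta$ is within $L_2$ distance $1/N$ of some $p_{\theta'}$ with $\theta'\in\Theta_0$.

The *misspecification* is $\Delta=\inf_\theta\Delta_\theta$, where $\Delta_\theta=\|f-p_\theta\|_2$. The letters $c,C$ denote positive constants that depend only on $(s,d,\eta,L,\phi)$ and may change from line to line.

## 2 Inverse problem

For a complexity $k\ge1$, specified in Theorem 2.1, define
$$
S(x)=\frac kN+x\sqrt{\frac km}+\Big(\frac k{Nm}\Big)^{\frac{2s}{4s+d}}+x^{\frac d{2s+d}}\Big(\frac k{nm}\Big)^{\frac s{2s+d}} .
$$
We build a criterion for each $\theta\in\Theta_0$ and each target accuracy $t\in[S(0),1]$.

*Projections.* Let $\mathcal K=\{2^{jd}:j\ge0\}$. For $K\in\mathcal K$, let $\Pi_K$ be the orthogonal projection onto the functions that are polynomials of degree at most $s$ on each of the $K$ dyadic cubes. It acts on measures through its kernel, which vanishes unless both arguments lie in the same cube. Scaling and Taylor's formula give
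$$
|\Pi_K(y,z)|\le CK,\qquad \|u-\Pi_Ku\|_\infty\le C\|u\|_{C^s}K^{-\sigma}. \tag{2}
$$
Let $K_0$ be the largest element of $\mathcal K$ not exceeding $m^{1/(2\sigma+1)}$, and let $\mathcal T$ be the partition into $K_0$ cubes. Put $K_j=2^{jd}K_0$, $\Lambda_0=\Pi_{K_0}$, and $\Lambda_j=\Pi_{K_j}-\Pi_{K_{j-1}}$ for $j\geq1$.

*Sample splitting.* Let $\bar r=\lceil2+1/\sigma\rceil$ and $\mu=m/(2\bar r+2)$. Take $\bar r+1$ consecutive blocks of inputs with independent Poisson$(\mu)$ sizes. For $0\le i\le\bar r$, let $\hat P^{(i)}$ put mass $1/\mu$ at each output $h(\mathbf X_j,\theta)$ of block $i$. Likewise, let $\hat Q$ put mass $2/n$ at each of the first Poisson$(n/2)$ data. If these counts require more than $m$ inputs or $n$ data, we say that there is an *overflow* and return an arbitrary parameter. Set
$$
M(\rho)=\int G(\rho)\,dy-\int g(\rho)\,d\hat Q .
$$

*Correction terms.* The pilot $q$ is $\Pi_{K_0}\hat P^{(0)}$ clipped pointwise to $[\eta,L]$. For $i\ge1$ and $\mathbf j=(j_1,\dots,j_r)\in\{0,1,\dots\}^r$, put
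$$
\hat\delta^{(i)}_j=\Lambda_j\hat P^{(i)}-q\,\mathbf 1_{j=0},\qquad
\hat\delta_{\mathbf j}=\prod_{i=1}^r\hat\delta^{(i)}_{j_i},\qquad K_{\mathbf j}=\prod_{i=1}^rK_{j_i}.
$$
The two cut-offs are
$$
U=t^2nm/k,\qquad V=t^2m^2/k .
$$
Let $\mathcal I_1=\{j:K_j\le U\}$ and, for $r\ge2$,
$$
\mathcal J_r=\{\mathbf j:\ K_{\mathbf j}\le V^2m^{1/6},\ \min_iK_{j_i}\le V\},\qquad
\mathcal I_r=\{\mathbf j\in\mathcal J_r:\ K_{\mathbf j}\le U\sqrt m\}.
$$
With $\beta_{\mathbf j}=r\,\mathbf 1\{(j_1,\dots,j_{r-1})\in\mathcal I_{r-1}\}-1$, define
$$
\hat A=\sum_{r=1}^{\bar r-1}\frac{\phi^{(r+1)}(q)}{r!}\sum_{\mathbf j\in\mathcal I_r}\hat\delta_{\mathbf j},\qquad
\hat B=\sum_{r=2}^{\bar r}\frac{\phi^{(r)}(q)}{r!}\sum_{\mathbf j\in\mathcal J_r}\beta_{\mathbf j}\hat\delta_{\mathbf j}.
$$

*Corrected criterion.* Write $[z]_\tau$ for $z$ clipped to $[-\tau,\tau]$. The criterion is
$$
\hat M_t(\theta)=M(q)+\sum_{T\in\mathcal T}[Z_T]_{t/k},\qquad
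Z_T=\int_T\hat A\,(q\,dy-d\hat Q)+\int_T\hat B\,dy. \tag{3}
$$

*Adaptive criterion.* Let $C_1$ be a large constant and $I_0=[-C_1,C_1]$. For each $i\ge1$ with $2^{-i}\ge S(0)$, let $I_i$ be the closed interval with centre $\hat M_{2^{-i}}(\theta)$ and radius $C_12^{-i}$. We define $\hat M(\theta)$ as the midpoint of the last nonempty intersection $I_0\cap\dots\cap I_i$.

### 2.1 Main result

Let
$$
\omega(x)=\sum_{K\in\mathcal K,\ K\le k}\sqrt K\,\min(x,K^{-\sigma}).
$$
We always have $\omega(x)\le Cx\sqrt k$. If $s>d/2$, we also have $\omega(x)\le C$.

**Theorem 2.1 (Oracle inequality).** *Suppose that Assumptions 1.1–1.3 hold, and let $\varepsilon\in(0,1/2)$. The following holds for suitable constants $C_0,C_1$.*

*(a) Let $\bar\Delta\ge\Delta$ be given, $k=\log(16|\Theta_0|/\varepsilon)$ and $t=C_0S(\bar\Delta)$. Let $\hat\theta$ minimize $\hat M_t$ over $\Theta_0$. With probability at least $1-\varepsilon$,*
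$$
\mathcal R(\hat\theta)\le\inf_{\theta\in\Theta}\mathcal R(\theta)+C\Big(\bar\Delta\sqrt{\frac kn}+S(\bar\Delta)\Big). \tag{4}
$$
*With probability at least $1-2\varepsilon$, and a constant $C_\varepsilon$ that also depends on $\varepsilon$,*
$$
\mathcal R(\hat\theta)\le\inf_{\theta\in\Theta}\mathcal R(\theta)+C_\varepsilon\Big(\frac{\omega(\bar\Delta)}{\sqrt n}+S(\bar\Delta)\Big). \tag{5}
$$

*(b) Let $k=\log(16|\Theta_0|\log_2(2N)/\varepsilon)$, and let $\hat\theta$ minimize $\hat M$ over $\Theta_0$. This estimator uses no information on $\Delta$, and it satisfies both statements with $\bar\Delta=\Delta$.*

If $k>N/6$, or if $t>1$ in (a), we take $\hat\theta$ arbitrary. The bounds are then trivial because $\mathcal R$ is bounded.

### 2.2 Some comments

Take $d=1$ and a kernel of bandwidth $b$ in [16, Theorem 2.1]. The constant multiplying $m^{-1/2}$ there is at least of order $b^{-1/2}$, and the bias over a Hölder ball is at least of order $b^s$. This gives the order $n^{-1/2}+m^{-s/(2s+1)}$ quoted in the introduction.

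For $s>d/2$, the residual in (5) is at most
$$
C_\varepsilon\big(n^{-1/2}+k/n+\sqrt{k/m}\big)
$$
for every $\bar\Delta\le 2L$, so the smoothing bias no longer appears. The gain grows as the model improves. For $d=1$, $s=2$, $m=n$ and bounded $k$, the orders are as follows.

| Misspecification | Bound of [16] | Theorem 2.1 |
|---|---|---|
| $\Delta\le n^{-4/9}$ | $n^{-2/5}$ | $n^{-8/9}$ |
| $n^{-4/9}\le\Delta\le n^{-3/8}$ | $n^{-2/5}$ | $\Delta^{1/5}n^{-4/5}$ |
| $n^{-3/8}\le\Delta\le1$ | $n^{-2/5}$ | $\Delta n^{-1/2}$ |

Our hypotheses differ from those of [16]. Hölder smoothness replaces their bias condition, a finite net replaces tightness, and the contrast is of Bregman type. The procedure uses $s$, $\eta$ and $L$.

**Remark 2.1.** Some restriction on the contrast is needed, because Theorem 2.1 of the preprint [16] fails for general convex Lipschitz contrasts. Its step (32) integrates an inequality against a signed measure.

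For a counterexample, let $Y$ be uniform on $[-1,1]$, $\mathbf X$ uniform on $[-\frac12,\frac12]$, and $h=x+\theta$ with $\theta=\pm\frac16$. Take the feature $\rho=\mathbb P(h>0)\in\{\frac13,\frac23\}$ and
$$
\Psi(\rho,y)=-\min(2\rho,1-\rho)-2n^2\,\mathbf 1_{|y|\le n^{-2}}\min(\rho,2-2\rho).
$$
The mean Lipschitz constant is at most $6$, the plug-in is unbiased, and $\Psi(0,\cdot)=\Psi(1,\cdot)=0$. The residual claimed in [16] therefore tends to zero as $n,m\to\infty$. Yet with probability tending to one no $|Y_i|$ is below $n^{-2}$ and the plug-in selects $\rho=\frac13$, whose excess risk is $\frac13$.

## 3 About the residual in Theorem 2.1

### 3.1 The complexity $k$

If $\Theta$ is finite, take $\Theta_0=\Theta$. Suppose instead that $\Theta\subset\mathbb R^v$ is bounded and that
$$
\mathbb E|h(\mathbf X,\theta)-h(\mathbf X,\theta')|\le L'|\theta-\theta'|^\gamma
$$
for known $L',\gamma>0$. Then Assumption 1.3 holds with $\log|\Theta_0|=O(v\log(2N))$.

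To see this, let $u=p_\theta-p_{\theta'}$, and let $|u|$ be maximal at $y_0$. Within distance $\varrho=c\|u\|_\infty^{1/(s\wedge1)}$ of $y_0$, $u$ keeps its sign and $|u|\ge\|u\|_\infty/2$. Integrating $u$ against the 1-Lipschitz function $(\varrho-|y-y_0|)_+$ gives $c\|u\|_\infty\varrho^{d+1}\le L'|\theta-\theta'|^\gamma$. So a net of $\Theta$ with mesh polynomial in $1/N$ suffices.

### 3.2 Lower bounds

In the next two statements Assumption 1.1 holds, $\bar\Delta\in[0,1]$, and estimators may be randomized. A pair $(f,P^{\mathbf x})$ is *admissible* if it satisfies Assumption 1.2 and $\Delta\le\bar\Delta$.

**Theorem 3.1 (Optimality of the residual).** *Let $H\ge2$, $\Theta=\{1,\dots,H\}$, $\mathcal X=\mathcal Y^H$ and $h(x,\theta)=x_\theta$. Suppose that $k=\log(16H)\le\min(m,n^{d/(2s+d)})$ and $s\ne d/2$. For every estimator there is an admissible pair such that, with probability at least $1/16$,*
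$$
\mathcal R(\hat\theta)\ge\inf_\theta\mathcal R(\theta)+c\Big(\frac{\omega(\bar\Delta)}{\sqrt n}+S(\bar\Delta)\Big).
$$
*If $s=d/2$, the same holds with the sum $\omega$ replaced by its largest term.*

For fixed $\varepsilon<1/32$, inequality (5) is thus minimax jointly in $(n,m,k,\bar\Delta)$ over this range. At $s=d/2$ a factor of order at most $\log k$ is left open, on the term $\omega$ only. We make no optimality claim for $k>n^{d/(2s+d)}$, where $k/n$ exceeds the cost of estimating an arbitrary Hölder density.

The nonparametric terms are needed even in a one-parameter model, and so is the logarithm of Section 3.1.

**Proposition 3.1 (Location model).** *Let $d=1$, $\mathcal X=\Theta=[0,1]$ and $h(x,\theta)=x+\theta \bmod 1$. For $N$ large enough and every estimator, there is an admissible pair such that, with probability at least $1/16$,*
$$
\mathcal R(\hat\theta)\ge\inf_\theta\mathcal R(\theta)+c\Big(\frac{\log N}{nm}\Big)^{\frac{2s}{4s+1}}+c\,\bar\Delta^{\frac1{2s+1}}\Big(\frac{\log N}{nm}\Big)^{\frac s{2s+1}} .
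$$

### 3.3 The simulation budget

Let $k$ be bounded. The minimax residual is then of order $\bar\Delta/\sqrt n+S(\bar\Delta)$ for every $s$, and of order $1/n+\bar\Delta/\sqrt n$ in the limit $m\to\infty$. Comparing term by term, this limiting order is reached if and only if
$$
m\gtrsim\max\Big(n,\ \frac{n^{d/(2s)}}{\bar\Delta^2+1/n}\Big).
$$
A correct model needs $n^{1+d/(2s)}$ simulations to reach its fast rate. Under fixed misspecification, a number proportional to $n$ is enough exactly when $s\ge d/2$.

## 4 Model selection

Let $\mathcal H$ be a finite family of models. Each has its own parameter set $\Theta_h$, its own net and $m$ inputs, and satisfies Assumptions 1.2 and 1.3. The proof of Theorem 2.1 makes no assumption on the dependence between the simulations of different candidates. It therefore applies to the disjoint union of the parameter sets.

**Corollary 4.1.** *Let $\Theta_0$ be the disjoint union of the nets, let $k$ be as in Theorem 2.1(b), and let $\Delta=\inf_{h,\theta}\|f-p_{h,\theta}\|_2$. With probability at least $1-\varepsilon$, the minimizer $(\hat h,\hat\theta)$ of $\hat M$ over $\Theta_0$ satisfies*
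$$
\mathcal R(\hat h,\hat\theta)\le\inf_{h\in\mathcal H,\ \theta\in\Theta_h}\mathcal R(h,\theta)+C\big(\Delta\sqrt{k/n}+S(\Delta)\big).
$$

Unlike [16, Theorem 4.1], this requires no penalty that dominates a quantity depending on the unknown laws.

## 5 Proofs

We extend both samples to infinite i.i.d. sequences, which changes the procedure only on the overflow event. For $k\le N/6$, Chernoff's bound shows that this event has probability at most $e^{-m/6}+e^{-n/6}\le2e^{-k}$. For fixed $\theta$, the measures $\mu\hat P^{(i)}$ and $\frac n2\hat Q$ are now independent Poisson processes. In particular, their restrictions to distinct cubes are independent.

We use three standard inequalities. Each holds with probability at least $1-2e^{-k}$. For independent variables $W_T$ with Orlicz norms $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ (see [20, Chapter 2]),
$$
\Big|\sum_{T\in\mathcal T}(W_T-\mathbb EW_T)\Big|\le C(\sqrt{kK_0}+k)\max_T\|W_T\|_{\psi_1}, \tag{6}
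$$
$$
\Big|\sum_{T\in\mathcal T}(W_T-\mathbb EW_T)\Big|\le C\Big(k\sum_T\|W_T\|_{\psi_2}^2\Big)^{1/2}. \tag{7}
$$
For a bounded function $u$, Bernstein's inequality for Poisson integrals [17] reads
$$
\Big|\int u\,d(\hat Q-Q)\Big|\le C\Big(\frac kn\int u^2f\Big)^{1/2}+C\|u\|_\infty\frac kn . \tag{8}
$$
It holds for every $k>0$, and likewise for the measures $\hat P^{(i)}$.

### 5.1 Preliminary lemmas

Fix $\theta$ and $t\in[S(0),1]$. Write $p=p_\theta$, $P$ for its law, and $\alpha=\sqrt{K_0/m}$, so that $\alpha\le K_0^{-\sigma}\le C\alpha$.

The condition $t\ge S(0)$ gives $U\wedge V\ge tm$ and $(U\wedge V)^{2\sigma}\ge1/t$. Multiplying these gives $(U\wedge V)^{2\sigma+1}\ge m$. Hence
$$
K_0\le U\wedge V,\qquad (U\wedge V)^{-2\sigma}\le t,\qquad V\le m^2,\qquad \alpha^{\bar r}\le1/m\le t. \tag{9}
$$
In particular, $|\mathcal J_r|\le C(\log m)^r$.

Let $\mathbb E_0$ denote expectation given $\hat P^{(0)}$. Put
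$$
\delta=p-q,\qquad \delta_j=\mathbb E_0\hat\delta^{(i)}_j,\qquad \delta_{\mathbf j}=\prod_i\delta_{j_i}=\mathbb E_0\hat\delta_{\mathbf j},\qquad \zeta_T=1+\sup_T|\delta|/\alpha .
$$
By (2), $\delta=\sum_j\delta_j$, and on $T$ we have
$$
|\delta_j|\le C\zeta_TK_j^{-\sigma},\qquad \mathbb E_0\,\hat\delta_j^{(i)}(y)^2\le \delta_j(y)^2+CK_j/m\le C\zeta_T^2K_j/m. \tag{10}
$$

**Lemma 5.1.** *We have $\|\zeta_T\|_{\psi_2}\le C$. In particular, the moments of $\zeta_T$ of any fixed order are bounded.*

*Proof.* Let $(e_l)$ be an orthonormal basis of the polynomials on $T$. It has a bounded number of elements, and $|e_l|\le C\sqrt{K_0}$. Clipping does not increase the distance to $p$, so
$$
\sup_T|\delta|\le C\alpha+C\sum_l\Big|\sqrt{K_0}\int e_l\,d(\hat P^{(0)}-P)\Big| .
$$
Each term of the sum is a centred Poisson integral with variance and jumps at most $C\alpha^2$. Bernstein's inequality gives
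$$
\mathbb P\big(\sup_T|\delta|>C\alpha+x\big)\le C\exp\Big(-\frac{cx^2}{\alpha^2(1+x)}\Big).
$$
Since $|\delta|\le L$, only $x\le L$ matters. □

**Lemma 5.2 (Bias).** *With $F=M(q)-M(p)$,*
$$
\Big|\mathbb E\Big(F+\sum_TZ_T\Big)\Big|\le C(t+\Delta_\theta U^{-\sigma}).
$$

*Proof.* Let $A=\mathbb E_0\hat A$ and $B=\mathbb E_0\hat B$. By (1) and the identity $q-f=(p-f)-\delta$,
$$
\mathbb E_0\Big(F+\sum_TZ_T\Big)=\int\big(A-g(p)+g(q)\big)(p-f)+\int\big(B-\delta A+D(p,q)\big). \tag{11}
$$

We first bound the discarded frequencies. At most $(l+1)^{r-1}$ multi-indices have sum $l$. Therefore, for $x\ge1$,
$$
\sum_{K_{\mathbf j}>x}K_{\mathbf j}^{-\sigma}\le C(1+\log x)^{r-1}x^{-\sigma}.
$$
For $2\le r\le\bar r$, this and (9) give
$$
\sum_{\mathbf j\notin\mathcal J_r}K_{\mathbf j}^{-\sigma}\le C(\log m)^{r-1}(V^2m^{1/6})^{-\sigma}+CV^{-r\sigma}\le Ct,
$$
$$
\sum_{\mathbf j\in\mathcal J_r\setminus\mathcal I_r}K_{\mathbf j}^{-\sigma}\le|\mathcal J_r|\,(U\sqrt m)^{-\sigma}\le CU^{-\sigma}.
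$$
We also have $\sum_{j\notin\mathcal I_1}K_j^{-\sigma}\le CU^{-\sigma}$.

Expand $g(p)$ around $q$ to order $\bar r-1$, and write $\delta^r=\sum_{\mathbf j}\delta_{\mathbf j}$. By (9) and (10), on $T$,
$$
|A-g(p)+g(q)|\le C\zeta_T^{\bar r}(U^{-\sigma}+t).
$$
Next expand $\phi(p)$ to order $\bar r$. The definition of $\beta_{\mathbf j}$ gives
$$
\delta A-D(p,q)=\sum_{r=2}^{\bar r}\frac{\phi^{(r)}(q)}{r!}\sum_{\text{all }\mathbf j}\beta_{\mathbf j}\delta_{\mathbf j}+O(|\delta|^{\bar r+1}).
$$
The function $B$ is this double sum restricted to the sets $\mathcal J_r$. Hence $|B-\delta A+D(p,q)|\le C\zeta_T^{\bar r}t$ on $T$.

Take expectations in (11), and use Lemma 5.1 together with $\|p-f\|_1\le\min(2,\Delta_\theta)$. □

**Lemma 5.3 (Second moments).** *We have $\sum_T\mathbb EZ_T^2\le C(t^2/k+\Delta_\theta^2/m)$.*

*Proof.* Let $w\in L_2(T)$ be fixed given the pilot, and extend it by zero. For finitely many coefficients $|b_j|\le\bar r$,
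$$
\mathbb E_0\Big(\int w\sum_jb_j\hat\delta_j^{(i)}\Big)^2\le C\zeta_T^2\,\frac{\|w\|_2^2}m. \tag{12}
$$
Indeed, the variance equals $\mu^{-1}\int(\sum_jb_j\Lambda_jw)^2p$. This is at most $C\|w\|_2^2/m$, because the $\Lambda_j$ are mutually orthogonal projections. By (10) and Cauchy–Schwarz, the squared mean is at most $C\|w\|_2^2\zeta_T^2\alpha^2/K_0$, and $\alpha^2/K_0=1/m$.

We claim that, for $2\le r\le\bar r$ and coefficients $|b_{\mathbf j}|\le\bar r$,
$$
\mathbb E_0\Big(\int w\sum_{\mathbf j\in\mathcal J_r}b_{\mathbf j}\hat\delta_{\mathbf j}\Big)^2\le C\zeta_T^{2r}\,\frac V{m^2}\,\|w\|_2^2. \tag{13}
$$
Group the multi-indices by the first position $i$ at which the largest entry occurs, and by the list $\mathbf j'$ of the other entries. Within a group, apply (12) to block $i$ conditionally on the other blocks. Then apply (10) to the $r-1$ remaining factors, which are independent given the pilot. The group has conditional $L_2$ norm at most
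$$
C\zeta_T^r\|w\|_2\,(K_{\mathbf j'}/m^r)^{1/2}.
$$
If $r=2$, then $K_{\mathbf j'}\le V$, and summing a geometric series proves (13). If $r\ge3$, then
$$
K_{\mathbf j'}\le(V^2m^{1/6})^{1-1/r}\le Vm^{2(r-2)/r+1/6}\le Vm^{r-2-1/6}.
$$
Here we used $V\le m^2$ and $(r-2)^2/r\ge1/3$. The factor $m^{-1/6}$ absorbs the number of groups, which is at most $C(\log m)^r$. So (13) holds in this case too.

In the same way, (10) gives, for $y\in T$,
$$
\big(\mathbb E_0\hat A(y)^2\big)^{1/2}\le C\zeta_T^{\bar r}\Big(\sum_{K_j\le U}\sqrt{\frac{K_j}m}+\sum_{r=2}^{\bar r-1}|\mathcal J_r|\sqrt{\frac{U\sqrt m}{m^r}}\Big)\le C\zeta_T^{\bar r}\sqrt{\frac Um}. \tag{14}
$$

Now write
$$
Z_T=\int_T\hat A\,(q-f)+\int_T\hat B-\int_T\hat A\,d(\hat Q-Q).
$$
Apply (12) to the part $r=1$ of the first integral, noting that $\int_T(q-f)^2\le2\int_T(p-f)^2+2\zeta_T^2/m$. Apply (13) to the rest of that integral and to $\int_T\hat B$; in these terms $|w|\le C(1+f)$. The last integral has conditional second moment $\frac2n\int_T\mathbb E_0\hat A^2f$, which (14) controls. Lemma 5.1 then gives
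$$
\mathbb EZ_T^2\le C\Big(\frac1m\int_T(p-f)^2+\frac1{m^2}+\frac V{m^2}\int_T(1+f^2)+\frac U{nm}Q(T)\Big).
$$
Sum over $T$, and use $K_0\le V$, $\|f\|_2\le L$ and $V/m^2=U/(nm)=t^2/k$. □

**Lemma 5.4 (Deviation of the criterion).** *With probability at least $1-12e^{-k}$,*
$$
|\hat M_t(\theta)-M(p_\theta)|\le C\Big(t+\frac{k\Delta_\theta^2}{mt}+\Delta_\theta U^{-\sigma}\Big). \tag{15}
$$

*Proof.* We treat the two parts of (3) separately.

*The clipped sum.* The $Z_T$ are independent, since each depends only on the points that fall in $T$. Let $\tau=t/k$ and $\Sigma=\sum_T\mathbb EZ_T^2$. We have $|[z]_\tau-z|\le z^2/\tau$. With probability at least $1-2e^{-k}$, Bernstein's inequality for bounded variables and Lemma 5.3 give
$$
\Big|\sum_T\big([Z_T]_\tau-\mathbb EZ_T\big)\Big|\le\frac\Sigma\tau+C(\sqrt{k\Sigma}+k\tau)\le C\Big(t+\frac{k\Delta_\theta^2}{mt}\Big).
$$

*The plug-in term.* By (1), $F=F_1+F_2-F_3$, where
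$$
F_1=\int D(p,q),\qquad F_2=\int(g(q)-g(p))(p-f),\qquad F_3=\int(g(q)-g(p))\,d(\hat Q-Q).
$$
Put also $F_1'=\int\delta^2p$ and $F_2'=\int\delta^2(f-p)$. Each of $F_1,F_1',F_2,F_2'$ is a sum of independent contributions of the cubes.

- For $F_1$ and $F_1'$, the contribution of $T$ is at most $C\zeta_T^2/m$.
- For $F_2$ and $F_2'$, it is at most $C\zeta_T\|f-p\|_{L_2(T)}/\sqrt m$ in absolute value.

Let $t'=t+\Delta_\theta\sqrt{k/m}$. By (9), $(\sqrt{kK_0}+k)/m\le2t$. So (6) and (7) show that all four sums are within $Ct'$ of their means, with probability at least $1-8e^{-k}$.

On this event, $\int\delta^2f=F_1'+F_2'\le C(\alpha^2+t')$. Apply (8) given the pilot. Outside a further event of probability $2e^{-k}$,
$$
|F_3|\le C\big(\sqrt{k(\alpha^2+t')/n}+k/n\big)\le Ct',
$$
because $k\alpha^2/n\le kU/(nm)=t^2$ and $k/n\le t$. Since $\mathbb EF_3=0$, we obtain $|F-\mathbb EF|\le Ct'$.

Finally, $t'\le2t+k\Delta_\theta^2/(mt)$. Adding the bias from Lemma 5.2 proves (15). □

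### 5.2 Proof of Theorem 2.1

We need two properties of $S$. The definitions of $S$ and $U$ give
$$
t\ge S(x)\quad\Longrightarrow\quad \frac{kx^2}{mt}\le t\ \text{ and }\ xU^{-\sigma}\le t. \tag{16}
$$
Subadditivity and Young's inequality give, for every $\lambda>0$,
$$
S(x+y)\le S(x)+\lambda y^2+C_\lambda S(0). \tag{17}
$$

*Localization.* Let $\theta^\star$ minimize $\mathcal R$ over $\Theta_0$. The map $R$ is Lipschitz in $L_2$, so $\mathcal R(\theta^\star)\le\inf_\Theta\mathcal R+C/N$. For $\theta\in\Theta_0$, put
$$
e(\theta)=\mathcal R(\theta)-\mathcal R(\theta^\star),\qquad y_\theta=1/N+\sqrt{e(\theta)},\qquad x_\theta=\Delta+y_\theta .
$$
Choose $\theta'\in\Theta_0$ with $\Delta_{\theta'}\le\Delta+1/N$. By (1),
$$
e(\theta)\ge\mathcal R(\theta)-\mathcal R(\theta')\ge c\|p_\theta-p_{\theta'}\|_2^2-C\Delta_{\theta'}\|p_\theta-p_{\theta'}\|_2 .
$$
It follows that $\Delta_\theta\le Cx_\theta$.

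*Error of the criterion.* Assume that there is no overflow, and that (15) holds for all $\theta\in\Theta_0$ and all accuracies $t$ in use. Let $\mathrm{err}(\theta)$ be the distance between the criterion and $M(p_\theta)$. We show that
$$
\mathrm{err}(\theta)\le e(\theta)/4+CS(\bar\Delta). \tag{18}
$$

In case (a), we have $t\ge S(\Delta)$, $k/(mt)\le1/C_0$ and $U^{-\sigma}\le\sqrt t$. Then (15) and (16) give
$$
\mathrm{err}(\theta)\le C\big(t+y_\theta^2/C_0+y_\theta\sqrt t\big),
$$
with $C$ independent of $C_0\ge1$. This implies (18) once $C_0$ is large enough.

In case (b), let $i^*$ be the largest $i\ge1$ with $2^{-i}\ge S(\Delta_\theta)$, and put $i^*=0$ if there is none. For $C_1$ large enough, all of $I_0,\dots,I_{i^*}$ contain $M(p_\theta)$. For $I_0$ this holds because $\hat Q$ has mass at most 2, and for the others it follows from (15) and (16). Therefore $\hat M(\theta)\in I_{i^*}$, and
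$$
\mathrm{err}(\theta)\le4C_1S(\Delta_\theta)\le CS(x_\theta).
$$
Now (17) gives (18).

*Error due to the data.* Let $u_\theta=g(p_\theta)-g(p_{\theta^\star})$. Then $\|u_\theta\|_{C^s}\le C$ and $\|u_\theta\|_2\le Cx_\theta$. Since $\hat\theta$ minimizes the criterion,
$$
e(\hat\theta)\le\mathrm{err}(\hat\theta)+\mathrm{err}(\theta^\star)+\Big|\int u_{\hat\theta}\,d(\hat Q-Q)\Big|. \tag{19}
$$
For every bounded $u$, writing $f=p_\theta+(f-p_\theta)$ gives
$$
\int u^2f\le L\|u\|_2^2+\|u\|_\infty\|u\|_2\Delta_\theta. \tag{20}
$$
Thus $\int u_\theta^2f\le Cx_\theta^2$. By (8), with probability at least $1-2|\Theta_0|e^{-k}$, every $\theta\in\Theta_0$ satisfies
$$
\Big|\int u_\theta\,d(\hat Q-Q)\Big|\le C\Big(x_\theta\sqrt{\frac kn}+\frac kn\Big)\le\frac{e(\theta)}4+C\Big(\Delta\sqrt{\frac kn}+\frac kN\Big). \tag{21}
$$
Combining (18), (19) and (21) proves (4). Case (a) uses one accuracy and case (b) at most $\log_2N$, so the failure probabilities add up to at most $\varepsilon$.

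*Proof of (5).* Only (21) has to be changed. Let $K^*$ be the largest element of $\mathcal K$ not exceeding $k$, and put $u'=u_\theta-\Pi_{K^*}u_\theta$. By (2) and (20),
$$
\int u'^2f\le C\min\big(x_\theta,(K^*)^{-\sigma}\big)^2 .
$$
With the same probability as in (21), inequality (8) bounds the contribution of $u'$ by $C(\omega(x_\theta)/\sqrt n+k/n)$ for all $\theta\in\Theta_0$.

Let $W_K=\|\Pi_K(\hat Q-Q)\|_2$, so that $\mathbb EW_K\le C\sqrt{K/n}$. Decomposing $\Pi_{K^*}u_\theta$ into differences of successive projections gives
$$
\Big|\int\Pi_{K^*}u_\theta\,d(\hat Q-Q)\Big|\le C\sum_{K\le K^*}\min(\Delta,K^{-\sigma})W_K+Cy_\theta\sum_{K\le K^*}W_K .
$$
The two sums do not depend on $\theta$. By Markov's inequality, with probability at least $1-\varepsilon$ they are at most $C_\varepsilon\omega(\Delta)/\sqrt n$ and $C_\varepsilon\sqrt{k/n}$ respectively.

Since $\omega(x_\theta)\le\omega(\Delta)+Cy_\theta\sqrt k$, the right side of (21) can be replaced by $e(\theta)/4+C_\varepsilon(\omega(\Delta)/\sqrt n+k/N)$. This proves (5). □

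### 5.3 Proofs of Theorem 3.1 and Proposition 3.1

We use the following form of Fano's inequality. For two laws $\mathbb P,\mathbb P_0$, an event $\mathcal E$ and a real number $H\ge2$,
$$
\mathbb P_0(\mathcal E)\le1/H\ \text{ and }\ KL(\mathbb P,\mathbb P_0)\le\tfrac14\log H\quad\Longrightarrow\quad\mathbb P(\mathcal E)\le\tfrac78. \tag{22}
$$
Indeed, if $\mathbb P(\mathcal E)>7/8$, its binary entropy is below $0.38$. Data processing then gives $KL\ge\frac78\log H-0.38>\frac14\log H$.

Fix a smooth function $\psi$ with compact support in $(0,1)^d$, odd under $y_1\mapsto1-y_1$, and with $\|\psi\|_2=1$. For $K\in\mathcal K$ and $\xi\in\{\pm1\}^K$, let $\psi_\xi$ equal, on the $i$-th cube, $\xi_i$ times the copy of $\psi$ shrunk to that cube. Then $\|\psi_\xi\|_2=1$.

For a small constant $c_0$, the densities $p=1+a\psi_\xi$ and $f=1+b\psi_{\xi'}$ satisfy Assumption 1.2 whenever $0\le a\le c_0K^{-\sigma}$ and $|b|\le c_0$. It is enough to obtain each term of the lower bound separately, with probability $1/16$ under some prior on admissible pairs.

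**First construction.** Suppose that real numbers satisfy
$$
1\le k'\le k\wedge K,\quad 0<a\le K^{-\sigma},\quad 0<b\le1,\quad |a-b|\le\bar\Delta,\quad nb^2\min(1,ma^2/K)\le k'. \tag{23}
$$
We prove that $c\,ab$ is then a lower bound.

Let $H'=\min(H,\lceil e^{k'}\rceil)$, so that $k'/5\le\log H'\le2k'$. Increase $K$ by a bounded factor so that $K\in\mathcal K$ and $K\ge80k'$. Multiply $a$ and $b$ by the same small constant.

Draw independent uniform sign vectors $\xi^1,\dots,\xi^{H'}$ and a uniform index $\theta^\circ\le H'$. Put
$$
p_\theta=1+a\psi_{\xi^\theta},\qquad f=1+b\psi_{\xi^{\theta^\circ}} .
$$
Let the first $H'$ coordinates of $\mathbf X$ be independent with densities $p_\theta$, and let the others be copies of the first. We may then assume that $\hat\theta\le H'$. The pair is admissible because $\Delta\le|a-b|$.

By the symmetry of $\psi$, the integral $\int(G(p_\theta)-g(p_\theta))$ does not depend on $\theta$, and
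$$
\mathcal R(\theta)-\mathcal R(\theta^\circ)=b\Big(1-\frac{\langle\xi^\theta,\xi^{\theta^\circ}\rangle}K\Big)\int g(1+a\psi)\,\psi .
$$
The last integral is at least $a\min\phi''$. By Hoeffding's inequality, $\langle\xi^\theta,\xi^{\theta^\circ}\rangle\le K/2$ for all $\theta\ne\theta^\circ$, except with probability $H'e^{-K/8}\le1/16$. Every wrong index then has excess risk at least $c\,ab$.

Let $\mathbb P$ be the joint law of $\theta^\circ$ and the observations. Let $\mathbb P_0$ make the data independent of the simulations while keeping both marginals. Under $\mathbb P_0$, $\theta^\circ$ is independent of the observations.

Condition on $\theta^\circ$ and on the cube that contains each point. These labels have the same law under $\mathbb P$ and $\mathbb P_0$, and given them the cubes are independent. Consider a cube containing $l$ data and $l'$ outputs of coordinate $\theta^\circ$. Let $\ell_\pm$ be the likelihoods of its data under the two signs, and put $v=(\ell_+-\ell_-)/(\ell_++\ell_-)$. Define $v'$ in the same way from the outputs.

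The likelihood ratio of the cube is $1+vv'$. Its Kullback–Leibler divergence is therefore at most its $\chi^2$ divergence, which equals $\mathbb Ev^2\,\mathbb Ev'^2$. Subadditivity of the squared Hellinger distance gives
$$
\mathbb Ev^2\le\int\big(\sqrt{\ell_+}-\sqrt{\ell_-}\big)^2\le2lb^2,\qquad \mathbb Ev'^2\le\min(1,2l'a^2).
$$
The counts $l$ and $l'$ are independent, with means $n/K$ and $m/K$. Summing over the cubes,
$$
KL(\mathbb P,\mathbb P_0)\le4nb^2\min(1,ma^2/K). \tag{24}
$$
After the rescaling of $a$ and $b$, this is at most $\frac14\log H'$. By (22), $\hat\theta\ne\theta^\circ$ with probability at least $1/8$. So the excess risk is at least $c\,ab$ with probability at least $1/16$.

We apply (23) in two ways.

*(i)* For $1\le K\le k$, take $k'=K$, $b=\sqrt{K/n}$ and $a=\max\{b,\min(\bar\Delta,K^{-\sigma})\}$. This is allowed because $k^{2\sigma+1}\le n$. It yields each term of $\omega(\bar\Delta)/\sqrt n$, and the choice $K=k$ yields $k/n$. If $\sigma\ne1/2$, the sum $\omega$ consists of at most two geometric progressions with ratios different from one, so it is comparable to its largest term.

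*(ii)* Take $k'=k$, $a=K^{-\sigma}$ and $b=\max(a,\bar\Delta)$, where $K>0$ solves $ab=\sqrt{kK/(nm)}$. Then
$$
ab=\max\Big\{\Big(\frac k{nm}\Big)^{\frac{2\sigma}{4\sigma+1}},\ \bar\Delta^{\frac1{2\sigma+1}}\Big(\frac k{nm}\Big)^{\frac\sigma{2\sigma+1}}\Big\}.
$$
If $K\ge k$, then (23) holds. If $K<k$, then $ab\le k/N$, and this term is covered by (i) and by (iii) below.

**Second construction.** Now $f$ is fixed and $\theta^\circ$ is uniform on $\Theta$. The coordinates of $\mathbf X$ are independent, with $p_{\theta^\circ}=1$ and $p_\theta=1+a\psi_{\xi^\theta}$ for $\theta\neq\theta^\circ$. Under $\mathbb P_0$, coordinate $\theta^\circ$ is generated like the others.

*(iii)* Take $K=1$, all signs equal to $+1$, $a=c_0\sqrt{k/m}$ and $f=1-c_0\bar\Delta\psi$. Then $KL(\mathbb P,\mathbb P_0)\le ma^2\le\frac14\log H$ for small $c_0$. By (1), a wrong index costs at least $c(a^2+a\bar\Delta)$. With (22), this yields the terms $k/m+\bar\Delta\sqrt{k/m}$.

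*(iv)* Take $f=1$, independent uniform signs, $K\in\mathcal K$ of order $(m^2/k)^{1/(4\sigma+1)}$, and $a=c_0K^{-\sigma}$. Condition on the cube labels as before.

Consider a cube containing $l$ outputs of coordinate $\theta^\circ$, and let $z_1,\dots,z_l$ be the values of $\operatorname{artanh}(a\psi)$ at the rescaled points. Under $\mathbb P$ they are i.i.d., symmetric and bounded by $Ca$. The density of the points under $\mathbb P_0$ is $\cosh(\sum z_i)/\prod\cosh z_i$. The divergence of the cube is thus
$$
\mathbb E\Big[\sum_i\log\cosh z_i-\log\cosh\sum_iz_i\Big].
$$
It vanishes for $l\le1$. Since $z^2/2-z^4/12\le\log\cosh z\le z^2/2$, for $l\geq2$ it is at most $\mathbb E(\sum z_i)^4/12\le Cl(l-1)a^4$.

Summing over the cubes gives $KL\le Cm^2a^4/K\le\frac14\log H$ for small $c_0$. A wrong index costs at least $ca^2$, so (22) yields the term $(k/m^2)^{2\sigma/(4\sigma+1)}$.

Cases (i)–(iv) cover every term of Theorem 3.1. □

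**Proof of Proposition 3.1.** Take $K,a,b$ as in (ii) with $k=\log N$, so that $K\ge N^{1/(4s+1)}$. Round $K$ up to a power of two, and multiply $a$ and $b$ by the same small constant. Let $\mathbf X$ have density $1+a\psi_\xi$, and let $f=1+b\psi_\xi(\cdot-\theta^\circ)$ on the circle. Here $\xi$ is uniform, and $\theta^\circ$ is independent of $\xi$ and uniform on the $K$ multiples of $1/K$.

The marginal law of the data does not depend on $\theta^\circ$. The computation leading to (24) therefore applies, with the cubes paired by the shift, and gives $KL\le\frac14\log(K/2)$. Under $\mathbb P_0$, the circular distance from $\hat\theta$ to $\theta^\circ$ is less than $1/K$ with probability at most $2/K$. By (22), this distance is at least $1/K$ with $\mathbb P$-probability at least $1/8$.

Let $\Gamma(x)=\int\psi_\xi(y)\psi_\xi(y-x)\,dy$, so that $\Gamma(0)=1$. Shift invariance and Taylor's formula give
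$$
\mathcal R(\theta)-\mathcal R(\theta^\circ)=ab\,\phi''(1)\big(1-\Gamma(\theta-\theta^\circ)\big)+O(a^2b).
$$
Put $\gamma_j=K^{-1}\sum_i\xi_i\xi_{i+j}$, with indices taken modulo $K$. For $x\in[j/K,(j+1)/K]$ we have $|\Gamma(x)|\le|\gamma_j|+|\gamma_{j+1}|$.

For $1\le j<K$, the variable $\gamma_j$ is centred, and flipping one sign changes it by at most $4/K$. By the bounded differences inequality, all these $|\gamma_j|$ are at most $1/4$, except with probability $2Ke^{-K/128}$. This is below $1/16$ for large $N$.

Hence, with probability at least $1/16$, we have $\Gamma(\hat\theta-\theta^\circ)\le1/2$, and the excess risk is at least $c\,ab$. □
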